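# WHICH COMBINATIONS OF THE FLETCHER–REEVES AND DAI–YUAN METHODS CONVERGE, AND HOW FAST

Claude

*Autonomous unpublished manuscript*

**Abstract**

The extended class of conjugate gradient methods of Dai and Yuan consists of the harmonic means, with a real weight $\lambda$, of the Fletcher–Reeves (FR) and Dai–Yuan (DY) parameters. This paper studies all homogeneous Lipschitz combinations of the two parameters that return their common value when they agree. Such a combination converges globally under all sufficiently accurate strong Wolfe line searches if and only if it lies locally below a member of the class. In particular, $\theta\beta^{FR}+(1-\theta)\beta^{DY}$ has this property exactly when $\theta\notin(0,1)$. We also find how the worst-case rate, at a nondegenerate minimizer with Lipschitz Hessian, depends on the order of contact with the class. The error follows a power law for every member except $\lambda=-1$, for which it is $\exp(-\Theta(k^{1/3}))$. It is $\exp(-\Theta(k^{1/2}))$ for $2\beta^{DY}-\beta^{FR}$, and $\min\{\beta^{FR},\beta^{DY}\}$ converges linearly.

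**Key words:** conjugate gradient, line search, global convergence, rate of convergence.

**AMS classifications:** 65K05, 90C30.

## 1. Introduction

We are concerned with the problem

$$\min f(x),\quad x\in R^n, \tag{1.1}$$

where $f$ is a smooth function with gradient $g$, and with the conjugate gradient iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{1.2}$$

Here $g_k=g(x_k)$, and the stepsize $\alpha_k>0$ satisfies the strong Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k, \tag{1.3}$$

with $0<\delta<\sigma\le 1/3$. Any sequence obtained in this way is called a *run*. With $y_k=g_{k+1}-g_k$, the FR formula [8] and the DY formula [2] are

$$\beta^{FR}_{k+1}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad \beta^{DY}_{k+1}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k}.$$

Dai and Yuan proved the global convergence, under suitable line searches, of the class

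$$\beta_k=M_\lambda(\beta_k^{FR},\beta_k^{DY}),\qquad M_\lambda(a,b)=\Big(\frac{\lambda}{a}+\frac{1-\lambda}{b}\Big)^{-1}, \tag{1.4}$$

first for $\lambda\in[0,1]$ in [3] and then for all real $\lambda$ in [4]. They liken these methods to convex and linear combinations of FR and DY. However, (1.4) is a harmonic mean. This raises two questions. Do the actual convex and linear combinations converge? And is anything gained by taking $\lambda$ outside $[0,1]$?

To answer both, we call a function $M$ a *combination* if it is positively homogeneous of degree one, is Lipschitz continuous near $(1,1)$, and satisfies $M(1,1)=1$. We then take

$$\beta_k=M(\beta_k^{FR},\beta_k^{DY}). \tag{1.5}$$

With exact line searches all these methods coincide. We show that (1.5) is globally convergent for small $\sigma$ if and only if $M\le M_\lambda$ near $(1,1)$ for some real $\lambda$. Thus the extended class consists precisely of the maximal convergent combinations. Proper convex combinations are not convergent: however small $\sigma$ is, they have runs that tend to a nonstationary point of a strictly convex quadratic.

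Next, suppose that $M_\lambda-M$ is nonnegative and vanishes to order $s\in[1,\infty]$ on the diagonal. Put

$$\gamma=\begin{cases}\max\{2/s-1,\ 0\},&\lambda\ne-1,\\ \max\{1/s,\ 1/3\},&\lambda=-1,\end{cases}\qquad \Psi(k)=\begin{cases}k^\gamma,&\gamma>0,\\ \log k,&\gamma=0.\end{cases} \tag{1.6}$$

We prove that, for small $\sigma$, the worst-case error at a nondegenerate minimizer with Lipschitz Hessian is $\exp(-\Theta(\Psi(k)))$. Hence exactly one member of the class is guaranteed to beat every power of $k$. It is

$$\beta_{k+1}=\frac{\|g_{k+1}\|^2}{2d_k^Ty_k-\|g_k\|^2},$$

which belongs to the extension [4] and not to the original class.

The closest earlier results compare $\beta_k$ with a single formula. Gilbert and Nocedal [9] extended Al-Baali's theorem [1] to $|\beta_k|\le\beta_k^{FR}$ and showed that this bound cannot be multiplied by a constant greater than one. Analogous results for DY are in [5], and conditions on products of the parameters are in [10, 6]. These results do not settle (1.5), since for a convex combination the ratios $\beta_k/\beta_k^{FR}$ and $\beta_k/\beta_k^{DY}$ can both fall on either side of one. Our sufficiency proof is a variant of the telescoping argument of [3, 4], a recent form of which appears in [11]. The new results are the converse and the rates. Powell [12] explained the slow progress of FR by showing that, on $\|x\|^2/2$ with exact searches, the angle between $d_k$ and $-g_k$ stays constant. Our examples build on this observation. Das Gupta, Freund, Sun and Taylor [7] obtained worst-case bounds for FR on strongly convex functions. They assume exact searches, which cannot distinguish the methods (1.5).

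Section 2 derives the recurrences that we need. Global convergence is characterized in Section 3, and the rates are proved in Section 4. The last section comments on the scope of the results.

## 2. Preliminaries

A run stops if $g_k=0$, so the convergence statements concern infinite runs. The letters $c,C$ denote positive constants, independent of $k$, which may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$.

**Assumption 2.1** *The function $f$ is bounded below on $\{x:f(x)\le f(x_1)\}$ and has a Lipschitz continuous gradient on a neighborhood of this set.*

The next lemma is the Zoutendijk condition; see [4, Lemma 2.2].

**Lemma 2.2** *Under Assumption 2.1, if every $d_k$ is a descent direction and (1.3) holds, then $\sum_k(g_k^Td_k)^2/\|d_k\|^2<\infty$.*

We describe a combination by the function

$$\chi(e)=1/M\big((1+e)^{-1},1\big).$$

It is positive and Lipschitz continuous on some interval $[-e_0,e_0]$ with $0<e_0<1$, and $\chi(0)=1$. For $M_\lambda$ we have $\chi(e)=1+\lambda e$. When $d_k$ is a descent direction, define

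$$p_k=\frac{d_k}{-g_k^Td_k},\quad l_k=\frac{g_{k+1}^Td_k}{g_k^Td_k},\quad w_k=1+\frac{\|g_k\|^2}{g_k^Td_k},\quad u_k=l_k-w_k,\quad e_k=\frac{u_k}{1-l_k}.$$

Thus $g_k^Tp_k=-1$, $g_{k+1}^Tp_k=-l_k$, $|l_k|\le\sigma$ and $w_1=0$. Moreover,

$$\frac{\beta^{DY}_{k+1}}{\beta^{FR}_{k+1}}=1+e_k,\qquad \beta_{k+1}=\frac{\beta^{DY}_{k+1}}{\chi(e_k)},\qquad l_k=\frac{w_k+e_k}{1+e_k}. \tag{2.1}$$

For any real $\lambda$, put

$$D_k=(1-l_k)\big(\chi(e_k)-1-\lambda e_k\big),\qquad \eta_k^{-1}=l_k+(1-l_k)\chi(e_k)=1+\lambda u_k+D_k. \tag{2.2}$$

Note that $\eta_k$ does not depend on $\lambda$.

**Lemma 2.3** *Suppose that $d_k$ is a descent direction, $|e_k|\le e_0$, $\eta_k^{-1}>0$ and $g_{k+1}\neq0$. Then $d_{k+1}$ is a descent direction, and*

$$w_{k+1}=\eta_kl_k,\qquad p_{k+1}=\eta_kp_k-(1-w_{k+1})\frac{g_{k+1}}{\|g_{k+1}\|^2}, \tag{2.3}$$

$$\|p_{k+1}\|^2=\eta_k^2\|p_k\|^2+\frac{1-w_{k+1}^2}{\|g_{k+1}\|^2}, \tag{2.4}$$

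$$1-\lambda w_{k+1}=\eta_k(1-\lambda w_k+D_k),\qquad w_{k+1}-w_k=\eta_k\big[(1-\lambda w_k)u_k-w_kD_k\big]. \tag{2.5}$$

**Proof** Let $h_k=-g_k^Td_k$. By (2.1), $\|g_{k+1}\|^2=\beta_{k+1}h_k(1-l_k)\chi(e_k)$. Hence

$$h_{k+1}=\|g_{k+1}\|^2+\beta_{k+1}h_kl_k=\beta_{k+1}h_k/\eta_k>0.$$

Dividing this relation and the formula for $d_{k+1}$ by $h_{k+1}$ gives (2.3). Taking norms gives (2.4), and (2.5) follows from $w_{k+1}=\eta_kl_k$ and (2.2). □

For the rates we use a local assumption. The minimizer and the minimum value are translated to zero, and we write $f_k=f(x_k)$.

**Assumption 2.4** *We have $f(0)=0$ and $g(0)=0$. The Hessian of $f$ is Lipschitz continuous near $0$, and $A=\nabla^2f(0)$ is positive definite.*

Define

$$H_k=2f_k\|p_k\|^2,\quad X_k=x_k^Tp_k,\quad X_k'=x_{k+1}^Tp_k,\quad \mu_k=\frac{\|p_k\|^2}{p_k^TAp_k},\quad K_k=H_k+(1+w_k)X_k.$$

Near the minimizer $H_k\asymp\|g_k\|^2\|p_k\|^2\ge1$. So $H_k$ is large exactly when $d_k$ is almost orthogonal to $g_k$.

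**Lemma 2.5** *Let Assumption 2.4 hold. Consider a run with $x_k\to0$, for which Lemma 2.3 applies at each step and $\{\eta_k\}$ is bounded. Then*

$$X_k'=X_k+(1-l_k)\mu_k+O(\|x_k\|),\qquad 2f_{k+1}\|p_k\|^2=H_k-(1-l_k^2)\mu_k+O(\|x_k\|), \tag{2.6}$$

$$K_{k+1}=\eta_k^2\big[K_k+u_k(X_k+\lambda X_k')+D_kX_k'\big]+O(\|x_k\|). \tag{2.7}$$

*If $f(x)=\frac12x^TAx$, these relations hold without error terms at any step to which Lemma 2.3 applies, whether or not $x_k\to0$.*

**Proof** Since $f_k$ decreases, $\|x_{k+1}\|=O(\|x_k\|)$. Along the step, the function $t\mapsto f(x_k+tp_k)$ has second derivative $(1+O(\|x_k\|))p_k^TAp_k$, and its first derivative goes from $-1$ to $-l_k$. This gives (2.6). By (2.3) and (2.4),

$$K_{k+1}=\eta_k^2\big[2f_{k+1}\|p_k\|^2+(\eta_k^{-1}+l_k)X_k'\big]+(1-w_{k+1}^2)\frac{2f_{k+1}-x_{k+1}^Tg_{k+1}}{\|g_{k+1}\|^2}. \tag{2.8}$$

The last term is $O(\|x_k\|)$. By (2.6),

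$$2f_{k+1}\|p_k\|^2=H_k-(1+l_k)(X_k'-X_k)+O(\|x_k\|).$$

Substituting this and (2.2) into (2.8) gives (2.7). For a quadratic, all the error terms vanish. □

On the quadratic $\frac12x^TAx$, any value $l_k\in[-\sigma,\sigma]$ is realized by $1-l_k$ times the exact stepsize. This step satisfies (1.3), because $(1+l_k)/2\ge1/3>\delta$. We may therefore construct runs by prescribing $l_k$ or, through (2.1), by prescribing $e_k$.

Our examples are planar. Let $n=2$ and $A^{-1}=\mathrm{diag}(m_1,m_2)$, and write

$$\hat p_k=p_k/\|p_k\|=(\cos\varphi_k,\sin\varphi_k),\qquad q_k=(\sin\varphi_k,-\cos\varphi_k).$$

Let $B_{11},B_{12},B_{22}$ be the entries of $A^{-1}$ in the basis $(\hat p_k,q_k)$, so that

$$B_{12}=\tfrac12(m_1-m_2)\sin2\varphi_k,\qquad B_{22}=m_1\sin^2\varphi_k+m_2\cos^2\varphi_k.$$

Finally, put $\tau_k=\det(g_k,p_k)$ and $\tau_k'=\det(g_{k+1},p_k)$.

**Lemma 2.6** *For the planar quadratic $\frac12x^TAx$,*

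$$\tau_k'=\tau_k-(1-l_k)B_{12}/B_{22},\qquad \tau_{k+1}=\eta_k\tau_k', \tag{2.9}$$

$$H_k=B_{22}\tau_k^2-2B_{12}\tau_k+B_{11},\qquad X_k=B_{12}\tau_k-B_{11},\qquad \mu_k=m_1m_2/B_{22}. \tag{2.10}$$

*Further, $p_{k+1}$ is a positive multiple of*

$$(\eta_k\tau_k'^2+l_k)\hat p_k-(1-w_{k+1})\tau_k'q_k. \tag{2.11}$$

**Proof** We have $\|p_k\|g_k=-\hat p_k+\tau_kq_k$ and $\|p_k\|g_{k+1}=-l_k\hat p_k+\tau_k'q_k$. Insert these into $g_{k+1}=g_k+(1-l_k)Ap_k/p_k^TAp_k$, into $x_k=A^{-1}g_k$ and into (2.3). In doing so, use $A\hat p_k=(B_{22}\hat p_k-B_{12}q_k)/(m_1m_2)$. □

## 3. Convergence properties

We say that $M$ is *dominated* by $M_\lambda$ if $M\le M_\lambda$ near $(1,1)$. After decreasing $e_0$ if necessary, this means that

$$\chi(e)\ge1+\lambda e\quad\text{for } |e|\le e_0. \tag{3.1}$$

For such a combination we require

$$\sigma\le\min\Big\{\frac{e_0}{4},\ \frac{1}{6\max\{1,|\lambda|\}}\Big\}. \tag{3.2}$$

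**Theorem 3.1** *Consider the method (1.2), (1.3), (1.5), and let (3.1) and (3.2) hold. Then every $d_k$ is a descent direction, and*

$$|w_k|\le2\sigma,\qquad |e_k|\le e_0,\qquad \eta_k\asymp1,\qquad \|p_k\|^2\le4\sum_{j\le k}\|g_j\|^{-2}. \tag{3.3}$$

*If Assumption 2.1 also holds, then $\liminf\|g_k\|=0$.*

**Proof** Suppose that $d_k$ is a descent direction and $|w_k|\le2\sigma$, as is true for $k=1$. Then $|u_k|\le3\sigma$ and $|e_k|\le4\sigma\le e_0$. Hence $0\le D_k\le C$ and $1/2\le\eta_k^{-1}\le C$. By Lemma 2.3, $d_{k+1}$ is a descent direction and $|w_{k+1}|\le2\sigma$, which completes the induction.

Since $|\lambda w_k|\le1/3$ and $D_k\ge0$, relation (2.5) gives

$$\eta_j\cdots\eta_{k-1}\le\frac{1-\lambda w_k}{1-\lambda w_j}\le2.$$

The last bound in (3.3) now follows from (2.4). If $\|g_k\|$ were bounded away from zero, we would have $\|p_k\|^2\le Ck$, contrary to Lemma 2.2. □

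For the converse on quadratics, we first show that arbitrarily small line search errors can make $d_k$ almost orthogonal to $g_k$. The same lemma is used for the lower bounds in Section 4.

**Lemma 3.2** *Let $\chi$ be differentiable at $0$, and consider the planar quadratic with $m_1\ne m_2$. For any $\sigma$ and any $T>0$, there is a finite run ending with $w_m=0$ and $K_m\ge T$.*

**Proof** Take $\lambda=\chi'(0)$. A *state* is the pair $z=(\varphi_k,\tau_k)$ at an iteration with $w_k=0$. An exact step from a state has $e_k=0$ and $\eta_k=1$. For this step, Lemma 2.6 gives

$$K=B_{22}\tau\tau',\qquad X'=B_{12}\tau',\qquad K-X'=B_{22}\tau'^2. \tag{3.4}$$

If $\tau'\ne0$, the step leads to a state $\Phi z$, which has the same value of $K$ by (2.7). Using the quantities of the exact step, define the continuous function

$$Y(z)=X+\lambda X'=(1+\lambda)X'-\mu.$$

Now take two steps from $z$, with $l_k=\epsilon$ and $l_{k+1}=0$, where $|\epsilon|$ is small. Then $w_{k+2}=0$, $u_k=\epsilon$ and $u_{k+1}=-\epsilon+O(\epsilon^2)$. Both $D_k$ and $D_{k+1}$ are $o(\epsilon)$, so $\eta_k\eta_{k+1}=1+o(\epsilon)$. Applying (2.7) twice, we get

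$$K_{k+2}=K_k+\epsilon\,[Y(z)-Y(\Phi z)]+o(\epsilon), \tag{3.5}$$

uniformly on compact sets of states with $\tau'\ne0$. If the right side is positive, the second step does not land on the minimizer, since the bracket in (2.8) would vanish there.

Start the method with a small $\varphi_1>0$. Then $\tau_1=K_1=0$ and $\tau_1'\neq0$. As $\varphi_1\to0$, we have $\tau_1'\to0$ and $Y(z_1)\to-m_1$. By (2.11), the next direction approaches the second axis. Also $X'=0$ at $\Phi z_1$, because two exact steps minimize a planar quadratic. Hence $Y(\Phi z_1)\to-m_2$. For small $\varphi_1$ and a small $\epsilon$ of the proper sign, (3.5) therefore gives $K_3>0$.

Next, we show that if $K>0$ at $z$, then $Y(z)$, $Y(\Phi z)$ and $Y(\Phi^2z)$ are not all equal. By (3.4), $\tau$ and $\tau'$ keep one sign along the exact steps. By (2.11), the direction turns through an acute angle in the same sense at each step. So the three angles $\varphi$ are distinct modulo $\pi$. Since $\mu$ determines $\cos2\varphi$ and $X'$ determines the sign of $\sin2\varphi$, the three points $(X',\mu)$ are distinct. By (2.10) and (3.4), they lie on the curve

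$$\frac{X'^2}{K-X'}+\mu+\frac{m_1m_2}{\mu}=m_1+m_2,\qquad X'<K,\quad\mu>0.$$

The left side is strictly convex in $(X',\mu)$, so the three points are not collinear. As $Y$ is a nonconstant linear function of $(X',\mu)$, the claim follows.

The set of states with $K_3\le K\le T$ is compact. Hence, on this set,

$$\max\{|Y(z)-Y(\Phi z)|,\ |Y(\Phi z)-Y(\Phi^2z)|\}\ge c.$$

Apply (3.5) either at $z$ or after one exact step, with a fixed small $|\epsilon|$ and the proper sign. This raises $K$ by at least $c|\epsilon|/2$. After finitely many repetitions, $K\ge T$. □

**Theorem 3.3** *Let $M$ be a combination that is dominated by no $M_\lambda$, and let $0<\delta<\sigma\le1/3$. Then, for some strongly convex $C^\infty$ function on $R^2$ with Lipschitz gradient, the method (1.2), (1.3), (1.5) has a run that converges to a nonstationary point. If $\chi$ is differentiable at $0$, such a run exists for every strictly convex quadratic whose Hessian is not a multiple of the identity.*

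**Proof** The slopes $\lambda(e)=(\chi(e)-1)/e$ are bounded. Fix a small $\rho>0$. If

$$\sup_{-\rho\le e<0}\lambda(e)\le\inf_{0<e\le\rho}\lambda(e),$$

then any $\lambda$ between these numbers satisfies $\chi(e)\ge1+\lambda e$ on $[-\rho,\rho]$, which is excluded. Hence there are $-\rho\le e^-<0<e^+\le\rho$ whose slopes $\lambda^\pm=\lambda(e^\pm)$ satisfy $\lambda^+<\lambda^-$.

Starting from an index $m$ with $w_m=0$, prescribe

$$e_k=e^+\ \text{ if } w_k\le0,\qquad e_k=e^-\ \text{ if } w_k>0. \tag{3.6}$$

Use (2.5) with the corresponding $\lambda=\lambda^\pm$, for which $D_k=0$. If $\rho$ is small and $|w_k|\le2\rho$, we obtain $1/2\le(w_{k+1}-w_k)/e_k\le2$. By induction, $|w_k|\le2\rho$ and $|l_k|\le\sigma$ for all $k\ge m$.

Let $v^\pm(w)=\lambda^\pm/(1-\lambda^\pm w)$. Then $v^--v^+\ge c$ on $[-2\rho,2\rho]$, and (2.5) gives

$$\log\eta_k=-\int_{w_k}^{w_{k+1}}v^\pm\,dw=-\int_{w_k}^{w_{k+1}}\frac{v^++v^-}{2}\,dw+\Big|\int_{w_k}^{w_{k+1}}\frac{v^--v^+}{2}\,dw\Big|.$$

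The first terms on the right have bounded partial sums, and the second are bounded away from zero. Therefore the products $P_j=\eta_m\cdots\eta_{m+j-1}$, with $P_0=1$, grow exponentially. They do not depend on $f$ or $m$.

On a planar quadratic, (2.9) gives $|\tau_k'-\tau_k|\le C_A$, where we may take $C_A=0$ if $A=I$. Thus

$$|\tau_{m+j}|/P_j\ge|\tau_m|-C_A\sum_{i\ge0}P_i^{-1}. \tag{3.7}$$

Suppose that the right side is positive. Then no gradient vanishes and $|\tau_k|$ grows exponentially. The gradients are bounded, and

$$\|x_{k+1}-x_k\|\le C/\|p_k\|\le C\|g_k\|/|\tau_k|,$$

so the iterates converge. By (2.6) and (2.10), $f_{k+1}/f_k\ge1-C\tau_k^{-2}$. Hence $\lim f_k>0$, and the limit point is not stationary.

It remains to make the right side of (3.7) positive. If $\chi$ is differentiable at $0$, restrict the given quadratic to the invariant plane of two eigenvectors with different eigenvalues. Lemma 3.2 then makes $K_m$, and hence $|\tau_m|$, as large as required.

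In the general case, take $x_1=(1,0)$ and $f(x)=\frac12\|x\|^2+\epsilon\psi(x)$. Here $\psi$ is a $C^\infty$ function supported in $\|x-x_1\|\le1/2$, with $\psi(x_1)=0$ and $\nabla\psi(x_1)=(0,1)$. For small $\epsilon>0$, $f$ is strongly convex, and the step to

$$x_2=(\epsilon^2,-\epsilon)/(1+\epsilon^2)$$

satisfies (1.3) with $l_1=0$. So $w_2=0$ and $\tau_2\ne0$. Apply (3.6) with $m=2$ and $A=I$. The iterates stay in $\|x\|\le\|x_2\|<1/2$, where $f(x)=\frac12\|x\|^2$, and (3.7) holds with $C_A=0$. □

Call $M$ *convergent* if, for all sufficiently small $\sigma$ and every problem satisfying Assumption 2.1, the method generates only descent directions and every infinite run has $\liminf\|g_k\|=0$. The two theorems combine as follows.

**Theorem 3.4** *A combination is convergent if and only if it is dominated by $M_\lambda$ for some real $\lambda$. When combinations are compared near $(1,1)$, the maximal convergent ones are exactly the members of the extended class.*

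**Proof** The first statement follows from Theorems 3.1 and 3.3. For the second, note that $1+\lambda e\ge1+\lambda'e$ for all small $|e|$ forces $\lambda=\lambda'$. □

**Corollary 3.5** *The combination $\theta\beta^{FR}+(1-\theta)\beta^{DY}$ is convergent if and only if $\theta\notin(0,1)$. For $\theta\in(0,1)$, it has a run with a nonstationary limit on every strictly convex quadratic whose Hessian is not a multiple of the identity.*

**Proof** For this combination,

$$\chi(e)=1+\theta e-\frac{\theta(1-\theta)e^2}{1+(1-\theta)e}. \tag{3.8}$$

Domination requires $\lambda=\chi'(0)=\theta$, and it then holds exactly when $\theta(1-\theta)\le0$. □

## 4. Rates of convergence

We say that $M$ has *type* $(\lambda,s)$, where $1\le s\le\infty$, if

$$\chi(e)-1-\lambda e\asymp|e|^s\quad\text{for }|e|\le e_0. \tag{4.1}$$

Here $|e|^\infty=0$, so that $M_\lambda$ has type $(\lambda,\infty)$. Every type occurs, as $\chi(e)=1+\lambda e+|e|^s$ shows. Throughout this section (4.1) and (3.2) hold. Hence (3.3) is available, and $D_k\asymp|e_k|^s$.

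Let $r_k=(1-\lambda w_k)^{-1}\in[3/4,3/2]$, which is the quantity $r_k$ of [4], and let $G_k=r_k(r_k-1)$. Let $\bar\mu$ be the average of the largest and smallest eigenvalues of $A^{-1}$. With a large constant $C_0$, define

$$\begin{aligned}
&V_k=r_k^2K_k+C_0, && S_k=(1+\lambda)X_k+\lambda(1-l_k)\mu_k, && b=\tfrac12, &&\text{if }\lambda\ne-1,\\
&V_k=r_k^2K_k-\bar\mu G_k+C_0, && S_k=(1-l_k)(\bar\mu-\mu_k), && b=0, &&\text{if }\lambda=-1.
\end{aligned}$$

**Lemma 4.1** *Let Assumption 2.4 hold, and consider a run with $x_k\to0$. If $C_0$ is large enough, then $1\le V_k\asymp H_k$, $|S_k|\le CV_k^b$, and*

$$V_{k+1}-V_k=r_k^2u_kS_k-D_kZ_k+O(\|x_k\|),\qquad\text{where } cV_k-C\le Z_k\le CV_k. \tag{4.2}$$

*If $\lambda=-1$, we also have*

$$G_{k+1}-G_k=-r_k^2u_k(1-l_k)+O(D_k). \tag{4.3}$$

*For $f(x)=\frac12x^TAx$, the statements hold along every run, the term $O(\|x_k\|)$ is absent, and the constants do not depend on the run.*

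**Proof** We have $H_k\ge c$ and $|X_k|+|X_k'|\le C\sqrt{H_k}$. This gives the bounds on $V_k$ and $S_k$.

If $\lambda=-1$, then (2.2) and (2.5) yield

$$r_{k+1}=1-\frac{l_k}{1+w_k+D_k}=1-l_kr_k+O(D_k).$$

Using $r_k(1+w_k)=1$, we obtain

$$G_{k+1}-G_k=r_k^2\big[l_k^2-l_k(1+w_k)+w_k\big]+O(D_k),$$

which is (4.3).

For any $\lambda$, (2.5) gives $r_{k+1}\eta_k=r_k/(1+r_kD_k)$. So (2.7) becomes

$$r_{k+1}^2K_{k+1}=(1+r_kD_k)^{-2}\,r_k^2\big[K_k+u_k(X_k+\lambda X_k')+D_kX_k'\big]+O(\|x_k\|).$$

Since $0\le D_k\le C$, we can write $(1+r_kD_k)^{-2}=1-\kappa_kD_k$ with $\kappa_k\asymp1$. It follows that

$$r_{k+1}^2K_{k+1}-r_k^2K_k=r_k^2u_k(X_k+\lambda X_k')-D_k\big[\kappa_kV_k+O(\sqrt{V_k})\big]+O(\|x_k\|).$$

Substitute $X_k'$ from (2.6) and, when $\lambda=-1$, subtract $\bar\mu$ times (4.3). The result is (4.2). □

In (4.2), the first term is the effect of the line search errors, and the second is the damping caused by the gap between $M$ and $M_\lambda$. Balancing the two gives the rate.

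**Theorem 4.2** *Let Assumption 2.4 hold. Consider the method (1.2), (1.3), (1.5), where $M$ has type $(\lambda,s)$ and $\sigma$ satisfies (3.2). For every run with $x_k\to0$, there are $c,C>0$ such that*

$$f_k\le C\exp(-c\Psi(k)),$$

*with $\Psi$ given by (1.6).*

**Proof** By (2.6), for large $k$,

$$f_{k+1}\le(1-c/V_k)f_k. \tag{4.4}$$

It therefore suffices to prove that $V_k\le Ck^{1-\gamma}$. We have $\|g_j\|^2\ge cf_j\ge cf_k$ for $j\le k$, so (3.3) gives $V_k\le Ck$. This settles the case $\gamma=0$. In all cases it shows, by (4.4), that

$$\|x_k\|\le Ck^{-\omega}\quad\text{for some }\omega\in(0,1). \tag{4.5}$$

Let $\gamma>0$. We claim that there are a constant $V_*\ge V_1$ and numbers $U_k=V_k+O(1)$ such that

$$U_{k+1}-U_k\le CV_k^{-\gamma/(1-\gamma)}+C\|x_k\|\quad\text{whenever }V_k\ge V_*, \tag{4.6}$$

where the first term on the right is omitted if $\gamma=1$.

First suppose that $\lambda\ne-1$ and $s<2$, or that $\lambda=-1$ and $s\le3$. Take $U_k=V_k$. For large $V_k$, (4.2) gives

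$$V_{k+1}-V_k\le C|e_k|V_k^b-c|e_k|^sV_k+C\|x_k\|.$$

If $s=1$, the sum of the first two terms is nonpositive for large $V_k$. If $s>1$, it is positive only when $|e_k|\le CV_k^{-(1-b)/(s-1)}$. It is then at most

$$CV_k^{(bs-1)/(s-1)}=CV_k^{-\gamma/(1-\gamma)}.$$

In the remaining case, $\lambda=-1$, $s>3$ and $\gamma=1/3$. Take $U_k=V_k-(\mu_k-\bar\mu)G_k$. For large $V_k$, the term $-D_kZ_k$ in (4.2) absorbs the error in (4.3). Hence

$$U_{k+1}-U_k\le(\mu_k-\mu_{k+1})G_{k+1}+C\|x_k\|.$$

By (2.3), the unit vectors along $p_k$ and $p_{k+1}$ differ by at most $C/(\|g_{k+1}\|\|p_k\|)$. By (2.6), this is at most $CV_k^{-1/2}$ when $V_k$ is large. So $|\mu_k-\mu_{k+1}|\le CV_k^{-1/2}$, and (4.6) is proved.

Put $E_k=\sum_{i\le k}\|x_i\|$. Given $k$, let $j\le k$ be the last index with $V_j\le V_*k^{1-\gamma}$. If $j<k$, then $V_{j+1}\le CV_j$ by (4.2), and we may sum (4.6) from $j+1$ to $k-1$. In either case,

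$$V_k\le C(k^{1-\gamma}+E_k). \tag{4.7}$$

By (4.5), $E_k\le Ck^{1-\omega}$. So (4.7) and (4.4) give $f_k\le C\exp(-ck^{\min\{\gamma,\omega\}})$. Consequently $E_k$ is bounded, and a second use of (4.7) yields $V_k\le Ck^{1-\gamma}$. □

If $f$ is also strongly convex with Lipschitz gradient, then $x_k\to0$ follows from Theorem 3.1. The next theorem shows that the order of $\Psi$ cannot be improved, even for a single quadratic.

**Theorem 4.3** *Let $f(x)=\frac12x^TAx$, where $A$ is positive definite and not a multiple of the identity. Consider the method (1.2), (1.3), (1.5), where $M$ has type $(\lambda,s)$ and $\sigma$ satisfies (3.2). Then there are an infinite run and constants $c,C>0$ such that*

$$f_k\ge c\exp(-C\Psi(k)).$$

**Proof** If $s=1$, take $l_k=\sigma$ for all $k$. The Cauchy–Schwarz inequality gives $\mu_k\le H_k$. Hence $f_{k+1}\ge\sigma^2f_k$ by (2.6), as required.

Let $s>1$, so that $\chi$ is differentiable at $0$. As before, we may assume that $n=2$ and $m_1\ne m_2$. By Lemma 3.2, we can reach an index $m$ with $w_m=0$ and $V_m$ as large as we wish. While $V_k$ is large, Lemma 2.6 has the following consequences for any step with $|l_k|\le\sigma$.

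(a) We have $|\tau_k|\asymp|\tau_k'|\asymp\sqrt{V_k}$. In particular $g_{k+1}\ne0$, and the sign of $\tau_k$ is preserved.

(b) By (2.11), the angle $\varphi_k$ advances in a fixed sense, by an amount $\asymp V_k^{-1/2}$.

(c) There are two fixed arcs $\Gamma_+$ and $\Gamma_-$ such that $\pm S_k\ge cV_k^b$ for $\varphi_k\in\Gamma_\pm$.

To see (c) for $\lambda\ne-1$, note that

$$S_k=\tfrac12(1+\lambda)(m_1-m_2)\tau_k\sin2\varphi_k+O(1).$$

For $\lambda=-1$, note that $\mu_k$ is a continuous function of $\varphi_k$ taking the values $m_1$ and $m_2$, which lie on opposite sides of $\bar\mu$.

Put $\zeta=\max\{1/2,\ (1-b)/(s-1)\}$. Comparison with (1.6) shows that

$$1+\zeta-b=1/(1-\gamma). \tag{4.8}$$

We continue the run in blocks. Suppose that a block begins with $V_k=v\ge V_m$ and $|w_k|\le\sigma/2$. Use the upper signs below if $w_k\le0$, and the lower signs otherwise.

First take steps with $e_k=0$, that is, with $l_k=w_k$. They change neither $w_k$ nor $V_k$. By (b), after at most $C\sqrt v$ such steps, $\varphi_k$ lies in the middle third of $\Gamma_\pm$.

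Then take $\lfloor c_1\sqrt v\rfloor$ steps with

$$e_k=\pm\epsilon v^{-\zeta}.$$

By (b), we can fix $c_1>0$ so that $\varphi_k$ remains in $\Gamma_\pm$ during these steps, provided that $V_k\ge v$. The constant $\epsilon>0$ is small and independent of $v$.

Since $s>1$, (2.5) shows that $w_{k+1}-w_k$ has the sign of $e_k$ and has size $O(|e_k|)$. As $\zeta\ge1/2$, the total change of $w_k$ is $O(\epsilon)$. By the choice of sign, for small $\epsilon$ we keep $|w_k|\le\sigma/2$ and $|l_k|\le\sigma$.

As long as $v\le V_k\le2v$, we have

$$r_k^2u_kS_k\asymp\epsilon v^{b-\zeta},\qquad 0\le D_kZ_k\le C\epsilon^sv^{1-s\zeta}\le C\epsilon^sv^{b-\zeta},$$

with $D_k=0$ if $s=\infty$. Hence, for small $\epsilon$, (4.2) gives $V_{k+1}-V_k\asymp\epsilon v^{b-\zeta}$. Since $b\le\zeta$, the total increase is $O(\epsilon\sqrt v)$. By induction, $v\le V_k\le2v$ throughout the block.

The block thus has at most $C\sqrt v$ steps and raises $V_k$ by at least $cv^{1/2+b-\zeta}$. It therefore raises $V_k^{1+\zeta-b}$ by at least $c\sqrt v$, which is at least a fixed multiple of its length. Within a block, $V_k$ is nondecreasing and at most doubles. Summing over the blocks and using (4.8), we get $V_k\ge ck^{1-\gamma}$.

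Finally, (2.6) gives $f_{k+1}/f_k\ge1-C/V_k\ge\exp(-2C/V_k)$ for $k\ge m$. Multiplying these inequalities completes the proof. □

Table 4.1 lists some special cases. The entries for linear combinations follow from (3.8). For the minimum and the maximum, $\chi(e)$ equals $1+e/2+|e|/2$ and $1+e/2-|e|/2$ respectively. With $e_0=0.4$, condition (3.2) admits the customary value $\sigma=0.1$ in the last three rows.

**Table 4.1. Worst-case behavior for small $\sigma$**

| Formula for $\beta$ | Type | Error $f_k$ |
|---|---|---|
| $\theta\beta^{FR}+(1-\theta)\beta^{DY}$, $0<\theta<1$ | not dominated | need not tend to $0$ |
| $\max\{\beta^{FR},\beta^{DY}\}$ | not dominated | need not tend to $0$ |
| (1.4) with $\lambda\ne-1$, including FR and DY | $(\lambda,\infty)$ | $k^{-\Theta(1)}$ |
| $\theta\beta^{FR}+(1-\theta)\beta^{DY}$, $\theta\notin[0,1]$, $\theta\ne-1$ | $(\theta,2)$ | $k^{-\Theta(1)}$ |
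| (1.4) with $\lambda=-1$ | $(-1,\infty)$ | $\exp(-\Theta(k^{1/3}))$ |
| $2\beta^{DY}-\beta^{FR}$ | $(-1,2)$ | $\exp(-\Theta(k^{1/2}))$ |
| $\min\{\beta^{FR},\beta^{DY}\}$ | $(1/2,1)$ | $\exp(-\Theta(k))$ |

## 5. Some discussions

Theorem 3.4 explains why the harmonic mean appears in [3, 4]. Near $(1,1)$, no member of the class can be increased without losing convergence, and every real $\lambda$ is needed to dominate all the convergent combinations. The special role of $\lambda=-1$ can be read from (2.7). There the line search errors act through $X_k+\lambda X_k'$, which can have order $\sqrt{H_k}$, and its leading part cancels only when $\lambda=-1$.

Our negative results and lower bounds choose the starting point and the stepsizes freely, subject to (1.3). They show what the strong Wolfe conditions can guarantee for methods without restarts. They do not assert that a particular line search code produces these steps, and we have made no numerical comparison of the formulae. The rates cover the combinations that have a type (4.1), and we have not determined how the constants in the exponents depend on $A$ and $\sigma$. Condition (3.2) is only sufficient, and the largest admissible $\sigma$ for a given combination remains to be found.
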